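# Distribution-Free Tests for Equality of Many Covariance Functions: A Transition between Three and Four Curves per Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests for the equality of $k$ covariance functions when $k$ is large, each group contains $m$ curves and the group means are arbitrary. The level must hold for every common distribution of the subject effects. Heterogeneity is measured by a pointwise standardized between-group variance $\tau^2$. For $m\ge4$, a scale-invariant test with finite-sample level detects $\tau^2$ of the optimal order $k^{-1/2}$ under a bound on the standardized eighth moments. For $m\le3$, we construct random alternatives with finite moments and arbitrarily large $\tau^2$ whose within-group differences have exactly a null distribution. Against Gaussian alternatives with uniformly comparable covariance functions, two curves are still insufficient, and the detection threshold for three curves lies asymptotically between $0.4/\log k$ and $1/\log k$. For local Gaussian alternatives of finite rank, we also find the power envelope of asymptotically valid tests for every $m$. For rank-one alternatives, the efficiency relative to normal theory is $m(m-2)(m-3)/\{(m+1)(m^2-3m+3)\}$.

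## 1 Introduction

Many experiments record a curve as their response. Often there are many treatments or subjects, and each is measured only in duplicate or triplicate. The analysis then depends on pooling the covariance functions across groups. It is therefore important to know whether their equality can be checked without assuming that the curves are Gaussian.

Box (1953) showed that normal-theory tests on variances are very sensitive to kurtosis. With a few large samples, this can be corrected by estimating higher moments or by using ranks; see Gastwirth et al. (2009) and Hallin and Paindaveine (2008). For functional data, the equal-covariance function (ECF) problem was studied by Panaretos et al. (2010), Fremdt et al. (2013) and Cabassi et al. (2017), among others. Guo and Zhang (2016) divided the between-group variation of the sample covariance functions by a pointwise estimate $\mathrm{SSE}(s,t)$ of their sampling variation. This gave their scale-invariant quasi GPF and quasi $F_{\max}$ tests. Their theory concerns a fixed number of large Gaussian samples. They also proposed a permutation version for small samples and applied it to non-Gaussian data. For many small scalar samples, Cox and Solomon (1986) discussed how different departures from the standard normal model can be told apart with two, three or four replicates. Their work is the closest to our question. Tests for many densities and for many variances were developed by Zhan and Hart (2014) and Jiménez-Gamero et al. (2025).

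One difficulty with triplicates is classical. The sample kurtosis of three numbers is constant, because

$$(a_1^2+a_2^2+a_3^2)^2=2(a_1^4+a_2^4+a_3^4)\quad\text{whenever }a_1+a_2+a_3=0. \tag{1.1}$$

For the quasi $F$-statistic, this makes $\mathrm{SSE}(t,t)$ equal to the sum of the squared sample variances. However, (1.1) concerns only fourth moments. Three replicates determine a common error distribution up to a shift when its characteristic function has no zeros (Kotlarski, 1967). One might therefore expect some other statistic to overcome the difficulty.

This paper determines how far any statistic can go. The table gives the order of the smallest heterogeneity $\tau^2$ that a distribution-free test can detect uniformly, with $m$ curves in each of $k$ groups. "None" means that any fixed value of $\tau^2$ escapes detection once the bound defining the class is large enough.

| Alternatives | $m=2$ | $m=3$ | $m\ge4$ |
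|---|---|---|---|
| Bounded standardized eighth moments | none | none | $k^{-1/2}$ |
| Gaussian, comparable covariance functions | none | $1/\log k$ | $k^{-1/2}$ |

The middle column is the main finding. Its first entry comes from an exact equality of distributions. Its second entry says that, even for Gaussian data, protection against non-normality can require a number of groups exponential in $1/\tau^2$. For local Gaussian alternatives of finite rank, we further compute the exact loss of information for every $m$. This identifies the part of the heterogeneity that three curves can still detect at the order $k^{-1/2}$.

Section 2 states the results and Section 3 works out some examples. All theorems are proved in the Appendix.

## 2 Main Results

Let $\mathcal T$ be a compact interval or a finite set of design points, with uniform probability measure $\mu$. We observe continuous curves

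$$y_{ij}(t)=\eta_i(t)+v_{ij}(t),\qquad j=1,\dots,m;\ i=1,\dots,k. \tag{2.1}$$

The mean functions $\eta_i$ are unknown and unrestricted. The subject effects $v_{ij}$ are independent. Within group $i$ they are identically distributed, with mean zero and covariance function $\gamma_i$. Throughout, $m\ge2$ and $\alpha\in(0,1)$ are fixed, $k\ge2$, and limits are taken as $k\to\infty$.

The ECF hypothesis is $\gamma_1=\cdots=\gamma_k$. We call a possibly randomized test *distribution-free* if its rejection probability is at most $\alpha$, for all mean functions, under

$$H_0:\ \text{the }km\text{ functions }v_{ij}\text{ are i.i.d., with an arbitrary distribution.} \tag{2.2}$$

This is the guarantee that a permutation test aims for. Our lower bounds use only null distributions with finite moments of all orders. Hence they also apply to tests that are valid under the whole ECF hypothesis.

Let $\bar\gamma=k^{-1}\sum_i\gamma_i$. For alternatives with $\bar\gamma(t,t)>0$ on $\mathcal T$, define

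$$\tau^2(s,t)=\frac{k^{-1}\sum_{i=1}^k[\gamma_i(s,t)-\bar\gamma(s,t)]^2}{\bar\gamma(s,s)\bar\gamma(t,t)},\qquad \tau^2=\iint\tau^2(s,t)\,d\mu(s)d\mu(t). \tag{2.3}$$

Like the quasi GPF statistic, $\tau^2$ is unchanged when all curves are multiplied by a function without zeros. For a constant $B\ge1$, we consider two conditions.

**Assumption A**

1. $k^{-1}\sum_i\mathrm E\,v_{i1}^8(t)\le B\,\bar\gamma^4(t,t)$ for all $t\in\mathcal T$.
2. The samples are Gaussian, and $B\bar\gamma-\gamma_i$ and $\gamma_i-B^{-1}\bar\gamma$ are nonnegative definite for every $i$.

Let $\mathcal M_B(\rho)$ and $\mathcal G_B(\rho)$ be the sets of models (2.1) with $\tau^2\ge\rho$ that satisfy A1 and A2, respectively. Note that $\mathcal G_B(\rho)\subset\mathcal M_{105B^4}(\rho)$. The maximin power against a class $\mathcal A$ is

$$\beta_k(\mathcal A)=\sup_{\varphi}\ \inf_{P\in\mathcal A}\mathrm E_P\varphi,$$

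where $\varphi$ ranges over the distribution-free tests. A test that ignores the data shows that $\beta_k(\mathcal A)\ge\alpha$.

We begin with an alternative that triplicates cannot reveal. Fix $\lambda>0$ and a distribution $\Pi$ on continuous functions. In the next two displays, the $u_{ij}$ are i.i.d. centered processes with covariance function $\gamma_0$, the $z$'s are uniform on $\{-1,1\}$ and the $\psi$'s have distribution $\Pi$. All these variables and the Poisson counts are independent. Put

$$v_{ij}=u_{ij}+\sum_{r=1}^{N_i}z_{ijr}\psi_{ir},\qquad N_i\sim\mathrm{Poisson}(\lambda). \tag{2.4}$$

Given the $N_i$ and $\psi_{ir}$, this is a model (2.1) with

$$\gamma_i(s,t)=\gamma_0(s,t)+\sum_{r\le N_i}\psi_{ir}(s)\psi_{ir}(t).$$

Thus each group has its own components of variation. In contrast, the following subject effects satisfy $H_0$:

$$v_{ij}=u_{ij}+2\sum_{r=1}^{N_{ij}}z_{ijr}\psi_{ijr},\qquad N_{ij}\sim\mathrm{Poisson}(\lambda/4). \tag{2.5}$$

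**Theorem 1.** *Let $m\le3$.*

*(a) For every $k$, the within-group differences $y_{ij}-y_{i1}$ have the same unconditional joint distribution under (2.4) and (2.5).*

*(b) For every $\rho>0$ there is a finite $B$ such that $\beta_k(\mathcal M_B(\rho))\to\alpha$.*

By part (a), the average power against (2.4) of any test based on residuals equals its rejection probability under the null model (2.5). This includes the quasi GPF and quasi $F_{\max}$ tests with their $\chi^2$ or permutation critical values.

A fourth curve removes the obstruction. Following the subgrouping idea of Box (1953) and Moses (1963), define

$$f_i(t)=\frac{y_{i1}(t)-y_{i2}(t)}{\{k^{-1}\sum_l[y_{l1}(t)-y_{l2}(t)]^4\}^{1/4}},$$

with $0/0=0$. Define $g_i$ in the same way from the third and fourth curves. Let $C_k(s,t)$ be the sample covariance, with divisor $k$, of the pairs $(f_i(s)f_i(t),\,g_i(s)g_i(t))$. We reject $H_0$ when

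$$T_k=\iint C_k(s,t)\,d\mu(s)d\mu(t)>\{\alpha(k-1)\}^{-1/2}. \tag{2.6}$$

This is a scale-invariant relative of the fourth-order statistics of Li and Chen (2012).

**Theorem 2.** *Let $m\ge4$.*

*(a) The test (2.6) is distribution-free. Its power on $\mathcal M_B(\rho)$ is at least $1-K/(\rho\sqrt k)$, where $K$ depends only on $B$ and $\alpha$.*

*(b) If $\rho_k>0$ and $\rho_k\sqrt k\to0$, then $\beta_k(\mathcal G_B(\rho_k))\to\alpha$ for $B>1$, and $\beta_k(\mathcal M_B(\rho_k))\to\alpha$ for $B>105$.*

The alternatives (2.4) are not Gaussian. It is natural to require validity for all distributions but to ask for power only against Gaussian data. The next two theorems treat this weaker requirement.

**Theorem 3.** *(a) If $m=2$, then for every $\rho>0$ there is a finite $B$ such that $\beta_k(\mathcal G_B(\rho))\to\alpha$.*

*(b) If $m=3$ and $B\ge4$, then $\beta_k(\mathcal G_B(0.4/\log k))\to\alpha$.*

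The null distribution used in part (b) is nearly Gaussian. It is a mixture of centered normal laws with variances in $[0.05,1.95]$, and its excess kurtosis tends to zero.

We now give a test for $m=3$ that attains the order $1/\log k$. Put $\tilde y_{ij}(t)=y_{ij}(t)/|y_{11}(t)-y_{12}(t)|$, with value zero if the denominator vanishes. Let

$$\Theta_k=k^{-3}\mathbb Z^2\cap[-k^2,k^2]^2,\qquad \delta_k=2\left\{\frac{\log(8k|\Theta_k|/\alpha)}{k-1}\right\}^{1/2}.$$

For $s,t\in\mathcal T$ and $w\in\Theta_k$, set $Y_{ij}=w_1\tilde y_{ij}(s)+w_2\tilde y_{ij}(t)$. With "ave" denoting the average over $i=2,\dots,k$, define

$$\hat c_1=\operatorname{ave}\cos(Y_{i1}-Y_{i2}),\quad \hat c_3=\big|\operatorname{ave}e^{\mathrm i(Y_{i1}+Y_{i2}-2Y_{i3})}\big|,\quad \hat c_4=\operatorname{ave}\cos(2Y_{i1}-2Y_{i2}).$$

Under $H_0$, the corresponding population values lie on the surface

$$\mathcal S=\{(c_1,c_3,c_4):c_3^2=c_1^2c_4\}.$$

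We *flag* $(s,t)$ if, for some $w\in\Theta_k$, the distance from $(\hat c_1,\hat c_3,\hat c_4)$ to $\mathcal S$ in the maximum norm exceeds $\delta_k$. We reject $H_0$ when

$$(\mu\times\mu)\{(s,t)\text{ is flagged}\}\ge1/k. \tag{2.7}$$

**Theorem 4.** *Let $m=3$. The test (2.7) is distribution-free. For all fixed $B\ge1$ and $\epsilon>0$, its power tends to one uniformly on $\mathcal G_B((1+\epsilon)/\log k)$.*

Theorems 3 and 4 determine the order of the threshold but leave its constant between $0.4$ and $1$. The large grid $\Theta_k$ is chosen to simplify the proof and is not intended for computation.

Finally, we compute exactly how much is lost at the order $k^{-1/2}$. Fix a continuous centered Gaussian process with covariance function $\gamma$ and at least $p$ positive eigenvalues. Write its Karhunen–Loève decomposition as $\mathbf x^T\mathbf e(t)+u(t)$, where $\mathbf x\sim N_p(\mathbf 0,\mathbf I)$ contains the first $p$ standardized scores. By the score vector of any curve we mean the same $p$ linear functionals applied to it. Consider Gaussian samples with

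$$H_1:\ \gamma_i(s,t)=\gamma(s,t)+\theta\,\mathbf e(s)^T\mathbf D_i\mathbf e(t),\qquad\theta^2=h/\sqrt k. \tag{2.8}$$

Here $h>0$, and the $\mathbf D_i$ are independent copies of a bounded symmetric random matrix $\mathbf D$ with mean zero. Power against (2.8) is averaged over the $\mathbf D_i$ and then minimized over the mean functions. Define

$$\Omega_{abcd}=\mathrm E(D_{ab}D_{cd}),\qquad S_{abcd}=(\Omega_{abcd}+\Omega_{acbd}+\Omega_{adbc})/3.$$

Thus $S$ is the fully symmetric part of $\Omega$. Using Euclidean norms, put

$$I_m=\frac{(m-1)(m-2)}8\left\{\frac{m(m-3)}{m^2-3m+3}\|S\|^2+\|\Omega-S\|^2\right\}, \tag{2.9}$$

$$I_m^G=\frac{m-1}8\left\{(m+1)\|S\|^2+(m-2)\|\Omega-S\|^2\right\}. \tag{2.10}$$

Call a sequence of null models (2.2) *regular* if the score vector of $v_{11}$ has bounded tenth moments and converges in law to a distribution with a density. Call a sequence of tests *asymptotically valid* if, along every regular sequence, its rejection probability is at most $\alpha+o(1)$ uniformly in the means. Distribution-free tests have this property. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

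**Theorem 5.** *For every $m\ge2$, the power of an asymptotically valid test against (2.8) is at most*

$$\Phi\big(h\sqrt{I_m}-z_\alpha\big)+o(1).$$

*An asymptotically valid test, depending on the score functionals and on $\Omega$, attains this bound. If validity is required only along Gaussian regular sequences, both statements hold with $I_m^G$ in place of $I_m$.*

Thus giving up normality affects only the symmetric part $S$, which can be confused with a fourth cumulant tensor. For $m=3$, the local alternative (2.8) is detectable if and only if $\Omega\ne S$. Normal-theory tests detect it whenever $\Omega\neq0$.

## 3 Some Examples

The following calculations are exact and involve no simulation.

### 3.1 Scalar Triplicates

Theorem 1(a) extends to every infinitely divisible distribution of scalar variances. Such a variance can be written as $\sigma^2=c+\sum_rx_r$, where $c\ge0$ and the $x_r$ form a Poisson process on $(0,\infty)$ with Lévy measure $\pi$. Given the $x_r$, let each error be an $N(0,c)$ variable plus an independent sum $\sum_rz_r\sqrt{x_r}$. These errors are symmetric and sub-Gaussian, with variance $\sigma^2$.

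For $a_1+a_2+a_3=0$ we have $4\prod_j\cos a_j=1+\sum_j\cos2a_j$. Hence the unconditional characteristic function of a triplicate at such a point is

$$\prod_{j=1}^3\exp\left\{-\frac{ca_j^2}2+\frac14\int[\cos(2a_j\sqrt x)-1]\,\pi(dx)\right\}.$$

This is also the value for three i.i.d. errors. The construction covers gamma, log-normal (Thorin, 1977) and inverse gamma (Grosswald, 1976) variances. The last is the usual model for gene-specific variances (Smyth, 2004). In these examples the shape of the error distribution, as well as its variance, changes from group to group.

### 3.2 Rank-One Heterogeneity

If $p=1$ in (2.8), then $\Omega=S$. The efficiency relative to normal theory, measured in numbers of groups, is

$$\frac{I_m}{I_m^G}=\frac{m(m-2)(m-3)}{(m+1)(m^2-3m+3)}.$$

| $m$ | 2 | 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Efficiency | 0 | 0 | 0.229 | 0.385 | 0.490 | 0.697 | 0.850 |

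### 3.3 Proportional Covariance Functions

Let $\gamma$ have rank $p$, and let $\mathbf D=\xi\mathbf I_p$ with $\mathrm E\xi^2=1$. Then $\|S\|^2=p(p+2)/3$ and $\|\Omega-S\|^2=2p(p-1)/3$, so

$$I_3/I_3^G=\frac{p-1}{3(p+1)}.$$

A group-specific scale factor is therefore locally undetectable from three numbers, but detectable from three curves of rank at least two.

## Appendix

Our lower bounds use models $v_{ij}=u_{ij}+\mathbf x_{ij}^T\mathbf e$. Here $\mathbf e$ is a fixed vector of $p$ functions, and the $u_{ij}$ are i.i.d. with a fixed law, independent of the scores $\mathbf x_{ij}$. Write $\hat{\mathbf x}_{ij}=\mathbf x_{ij}-\bar{\mathbf x}_i$ for the residual scores. The first lemma is the usual Hunt–Stein reduction.

**Lemma 1.** *Let $P_0,P_1$ be two laws of the score array. For every test $\varphi$ and $\delta>0$, there is a test $\tilde\varphi$ based on the residual scores such that*

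$$\mathrm E_0\tilde\varphi\le\sup_\eta\mathrm E_0\varphi+\delta,\qquad\mathrm E_1\tilde\varphi\ge\inf_\eta\mathrm E_1\varphi-\delta.$$

*Proof.* Take $\eta_i=\mathbf w_i^T\mathbf e$ with independent $\mathbf w_i\sim N_p(\mathbf 0,R\mathbf I)$. The data are $u_{ij}+(\hat{\mathbf x}_{ij}+\bar{\mathbf x}_i+\mathbf w_i)^T\mathbf e$. Given the scores, the total variation distance between the laws of $(\bar{\mathbf x}_i+\mathbf w_i)_i$ and $(\mathbf w_i)_i$ tends to zero as $R\to\infty$. Let $\tilde\varphi$ be $\varphi$ evaluated at $u_{ij}+(\hat{\mathbf x}_{ij}+\mathbf w_i)^T\mathbf e$ and averaged over the $u_{ij}$ and $\mathbf w_i$. Dominated convergence under $P_0$ and $P_1$ gives the result for large $R$. $\square$

Suppose that $P_0$ is a null model and that $P_1$ is a mixture of models whose prior gives mass $\pi_k$ to a class $\mathcal A_k$ with unrestricted means. Lemma 1 yields

$$\pi_k\beta_k(\mathcal A_k)\le\alpha+d_k, \tag{A.1}$$

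where $d_k$ is the total variation distance between the two laws of the residual scores. For independent groups, $d_k\to0$ if the $\chi^2$ divergence for one group is $o(1/k)$.

We also use standard facts about Hermite expansions. The residual scores of one group lie in

$$V=\Big\{a=(a_1,\dots,a_m)\in(\mathbb R^p)^m:\ \sum_ja_j=0\Big\},\qquad d=\dim V=p(m-1).$$

Let $\nu$ be the standard normal law on $V$. The *transform* of $L\in L^2(\nu)$ is the function $a\mapsto\int L(x)e^{a\cdot x-|a|^2/2}d\nu(x)$. In orthonormal coordinates it sends the Hermite polynomial $H_\kappa$ to $a^\kappa$. We give transforms the inner product of $L^2(\nu)$. Monomials are then orthogonal, with $\|a^\kappa\|^2=\kappa!$. Hence, for a homogeneous quartic $F$ and $b\in V$,

$$\langle F,(b\cdot a)^4\rangle=24F(b). \tag{A.2}$$

If $A$ is symmetric with operator norm $\|A\|<1$, the $\nu$-density of $N(0,I+A)$ has transform $\sum_lF_{A,l}$, where $F_{A,l}(a)=(a^TAa/2)^l/l!$. Gaussian integration gives, for small $z$,

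$$\sum_{l\ge0}z^l\langle F_{A,l},F_{A',l}\rangle=\det(I-zAA')^{-1/2}.\tag{A.3}$$

Taking $A'=A$ and comparing coefficients with those of $(1-z\|A\|^2)^{-d/2}$, we obtain

$$\|F_{A,l}\|^2\le\binom{l+d/2-1}{l}\|A\|^{2l}. \tag{A.4}$$

**Proof of Theorem 1.** (a) It suffices to treat $m=3$. Fix a group and consider the three signs attached to one term of (2.4). With probability $1/4$ they agree, and we give the term type 0. Otherwise exactly one sign differs from the other two. If it is the $j$th, we give the term type $j$. Each type has probability $1/4$, and given type $j\geq 1$, the sign $z_{ijr}$ is uniform.

A term of type 0 adds the same function to all three curves. A term of type $j$ adds $-z_{ijr}\psi_{ir}$ to all three and a further $2z_{ijr}\psi_{ir}$ to the $j$th. Therefore

$$v_{ij}=\zeta_i+u_{ij}+2\sum_{r\text{ of type }j}z_{ijr}\psi_{ir},$$

where $\zeta_i$ does not depend on $j$. By Poisson thinning, the numbers of terms of types 1, 2 and 3 are independent $\mathrm{Poisson}(\lambda/4)$ variables. Hence $(v_{ij}-\zeta_i)_{j\le3}$ has the law (2.5), and $\zeta_i$ cancels from the differences.

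(b) Take $\lambda<1/(4\rho)$ and $\psi_{ir}\equiv1$, and let $u_{ij}$ be Gaussian with $\gamma_0(t,t)\equiv\lambda$. Then $\gamma_i=\gamma_0+N_i$, and

$$\tau^2=\frac{k^{-1}\sum_i(N_i-\bar N)^2}{(\lambda+\bar N)^2}\xrightarrow{p}\frac1{4\lambda}>\rho.$$

The even moments of a random sign are at most those of a standard normal variable, so $\mathrm E[v_{i1}^8(t)\mid N_i]\le105(\lambda+N_i)^4$. Thus A1 holds with prior probability tending to one whenever $B>105\,\mathrm E(\lambda+N_1)^4/(2\lambda)^4$. Part (a), applied with $u_{ij}=0$, gives $d_k=0$ in (A.1). $\square$

**Proof of Theorem 2.** (a) By the Cauchy–Schwarz inequality, the sample variances of $f_i(s)f_i(t)$ and of $g_i(s)g_i(t)$ are at most one. In particular $|C_k(s,t)|\le1$. Under $H_0$, permuting the $g_i$ does not change their joint law with the $f_i$. The average of $C_k^2(s,t)$ over these permutations is the product of the two sample variances divided by $k-1$. Hence $\mathrm ET_k^2\le1/(k-1)$, and Markov's inequality gives the level.

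For the power, fix $(s,t)$ and rescale so that $\bar\gamma(s,s)=\bar\gamma(t,t)=1$. The constants $K_1,K_2,K_3$ below depend only on $B$. Put

$$\Delta_i=(y_{i1}-y_{i2})/\sqrt2,\qquad X_i=\Delta_i(s)\Delta_i(t),$$

and define $\Delta_i'$ and $X_i'$ from the third and fourth curves. The $X_i$ and $X_i'$ are independent with means $\gamma_i(s,t)$, and A1 bounds $k^{-1}\sum_i\mathrm EX_i^4$. Thus

$$Q=k^{-1}\sum_iX_iX_i'-\bar X\bar X'$$

has mean $\tau^2(s,t)$ and variance at most $K_1/k$.

We have $C_k(s,t)=Q/M$, where $M$ is the geometric mean of the empirical fourth moments of $\Delta_i(s)$, $\Delta_i(t)$, $\Delta_i'(s)$ and $\Delta_i'(t)$. Each of these has expectation at least one, by Jensen's inequality. By A1, each has bounded expectation and variance $O(1/k)$. We can therefore choose $K_2$ so that $\tau^2(s,t)\le K_2$ and the event $E=\{1/2\le M\le K_2\}$ has probability $1-O(1/k)$. Then

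$$C_k(s,t)\ge\tau^2(s,t)/K_2-Z(s,t),\qquad Z(s,t)=2|Q-\tau^2(s,t)|+2\cdot1_{E^c},$$

and $\mathrm EZ(s,t)\le K_3/\sqrt k$.

Suppose that $\rho\ge2K_2\{\alpha(k-1)\}^{-1/2}$. Acceptance then implies $\iint Z\,d\mu\,d\mu\ge\rho/(2K_2)$, which has probability at most $2K_2K_3/(\rho\sqrt k)$. For smaller $\rho$, the stated bound is trivial once $K$ is large enough.

(b) Take constant curves $v_{ij}\equiv x_{ij}$. Under the null, let $x_{ij}\sim N(0,1)$. Under the alternative, let $x_{ij}\sim N(0,1+\theta z_i)$, where the $z_i$ are independent random signs and $\theta^2=2\rho_k$. The prior probability of each stated class tends to one. By (A.3), the $\chi^2$ divergence for one group is

$$\mathrm E(1-\theta^2z_1z_2)^{-(m-1)/2}-1=O(\theta^4)=o(1/k).$$

Now apply (A.1). $\square$

**Proof of Theorem 3.** We again use constant curves.

(a) Let the $W_{ij}$ be i.i.d., taking two positive values, with $\mathrm{Var}\,W_{11}>2\rho(\mathrm EW_{11})^2$. Under the null, let $x_{ij}\mid W_{ij}\sim N(0,W_{ij})$, so that the $x_{ij}$ are unconditionally i.i.d. Under the alternative, give group $i$ the variance $(W_{i1}+W_{i2})/2$. The difference $x_{i1}-x_{i2}$ has the same law in both cases. The law of large numbers and (A.1) give the result, with $B$ the ratio of the larger value to the smaller.

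(b) We combine (1.1) with moment matching, as used by Cai and Low (2011) and Wu and Yang (2020). Let $\xi$ have the $n$-point Gauss–Hermite distribution. It is symmetric, is supported on the zeros of $H_n$ and shares its first $2n-1$ moments with $N(0,1)$. The zeros lie in $[-2\sqrt n,2\sqrt n]$. Since $x^{2n}-H_n^2(x)$ has degree less than $2n$, Stirling's formula gives

$$\mathrm E\xi^{2n}=(2n-1)!!-n!\le\sqrt2\,(2n/e)^n.$$

Choose

$$n=\lceil\log k/(2\log6)\rceil,\qquad q^2=0.9,\qquad\theta^2=q^2/(8n).$$

Then $\sqrt2\,\theta|\xi|\le q$. Using independent copies of $\xi$, define

$$P_1:\ x_{ij}\mid\xi_i\sim N(0,1+\theta\xi_i),\qquad P_0:\ x_{ij}\mid\xi_{ij}\sim N(0,1+\sqrt2\,\theta\xi_{ij}).$$

Under $P_0$ the scores are i.i.d. Under $P_1$ the variances lie in $[0.32,1.68]$, their average tends to one, and $\tau^2/\theta^2\to1$ in probability. Moreover, $\theta^2\log k\to0.225\log6>0.4$. Hence the prior probability of $\mathcal G_4(0.4/\log k)$ tends to one.

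Let $L_0$ and $L_1$ be the $\nu$-densities of the residual scores of one group. They are mixtures of $N(0,I+A_0)$ and of $N(0,I+A_1)$ on the plane $V$, where

$$a^TA_0a=\sqrt2\,\theta\sum_j\xi_{1j}a_j^2,\qquad a^TA_1a=\theta\xi_1|a|^2.$$

If the $\xi$'s were standard normal, these two variables would have the same law for every $a\in V$, by (1.1). Their moments of order $l<2n$ therefore agree. That is, $\mathrm EF_{A_0,l}=\mathrm EF_{A_1,l}$ for $l<2n$.

For $l\ge2n$, use (A.4) with $d=2$, together with $\|A_0\|\le\sqrt2\,\theta\max_j|\xi_{1j}|$. This gives

$$\|\mathrm EF_{A_0,l}-\mathrm EF_{A_1,l}\|\le4\,\mathrm E|\sqrt2\,\theta\xi|^l\le4\sqrt2\,q^{l-2n}\Big(\frac{q^2}{2e}\Big)^n.$$

With probability at least $1/2$, the variance $1+\theta\xi_1$ lies in $[1,2]$. The corresponding $\nu$-density is then at least $1/2$ everywhere, so $L_1\ge1/4$. By orthogonality of the different degrees,

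$$\int\frac{(L_0-L_1)^2}{L_1}\,d\nu\le\frac{128}{1-q^2}\Big(\frac{q^2}{2e}\Big)^{2n}.$$

This is $o(1/k)$, because $2e/q^2>6$ and $6^{2n}\ge k$. The result follows from (A.1). $\square$

The next lemma is the key to Theorem 4. It shows that the relation defining $\mathcal S$ forces a Laplace transform to follow that of a normal law, which a nonnegative variable cannot do for long.

**Lemma 2.** *For $B\ge1$ and $\epsilon>0$ there is $\delta_0>0$ with the following property. Let $W\in[0,B]$ have mean one and variance $\omega^2>0$, and put $\Lambda(u)=\mathrm Ee^{-uW}$. Suppose that $0<\delta\le\delta_0$ and that $(\Lambda(u),\Lambda(3u),\Lambda(4u))$ is within $\delta$ of $\mathcal S$ in the maximum norm for all $0<u\le1/(2\omega^2)$. Then*

$$\omega^2<\frac{1+\epsilon}{2\log(1/\delta)}.$$

*Proof.* Suppose that the conclusion fails. Put $U=2/\omega^2\le4\log(1/\delta)$ and

$$R(u)=\log\Lambda(u)+u-\omega^2u^2/2.$$

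Up to sign, the third derivative of $\log\Lambda$ is the third central moment of a law on $[0,B]$. Hence $|R(u)|\le B^3u^3$. Since $\Lambda$ decreases and $\omega^2\le B$,

$$R(U/2)-R(U)\ge1/(2\omega^2)\ge1/(2B).$$

There is thus a first point $u^*\le U$ at which $|R(u^*)|=1/(4B)$. On $[0,u^*]$,

$$\Lambda(u)\ge e^{-1-1/(2\omega^2)}\ge e^{-1}\delta^{1/(1+\epsilon)}.$$

On this interval, an absolute error $\delta$ is therefore a relative error of at most $\delta'=e\,\delta^{\epsilon/(1+\epsilon)}$. We may assume that $\delta'\le1/2$.

Apply the hypothesis at $u/4$ and take logarithms in $c_3^2=c_1^2c_4$. The combination $F(u)-2F(3u/4)+2F(u/4)$ vanishes for $F(u)=u$ and for $F(u)=u^2$. Consequently,

$$|R(u)|\le2|R(3u/4)|+2|R(u/4)|+10\delta',\qquad0<u\le u^*. \tag{A.5}$$

Let $M=\sup_{0<u\le u^*}|R(u)|/u^{2.8}$, which is finite, and let $u_0=(\delta')^{1/3}$. For $u\le u_0$, the ratio is at most $B^3u_0^{0.2}$. For $u>u_0$, it is at most $0.95M+10u_0^{0.2}$ by (A.5), because $2(3/4)^{2.8}+2(1/4)^{2.8}<0.95$. Hence $M\le\max(B^3,200)u_0^{0.2}$, and

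$$\frac1{4B}\le MU^{2.8}\le\max(B^3,200)\,(\delta')^{1/15}\{4\log(1/\delta)\}^{2.8}.$$

The right side tends to zero with $\delta$, which is a contradiction for small $\delta_0$. $\square$

**Proof of Theorem 4.** Fix $(s,t)$ and condition on the first group. Apply Hoeffding's inequality to the two cosine averages and to the real and imaginary parts of the complex average. Outside an event of probability at most

$$8|\Theta_k|e^{-(k-1)\delta_k^2/4}=\alpha/k, \tag{A.6}$$

all three averages are within $\delta_k$ of their expectations for every $w\in\Theta_k$. This holds under both the null and the alternative.

Under $H_0$, let $\chi$ be the common characteristic function of the subject-effect part of $Y_{ij}$. The population values are

$$c_1=|\chi(1)|^2,\qquad c_3=|\chi(1)|^2|\chi(2)|,\qquad c_4=|\chi(2)|^2,$$

and these lie on $\mathcal S$. Each pair is therefore flagged with probability at most $\alpha/k$. Fubini's theorem and Markov's inequality give the level.

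Now take a model in $\mathcal G_B((1+\epsilon)/\log k)$. All bounds below are uniform over this class. Since $\tau^2(s,t)\le B^2$, the set

$$G=\{(s,t):\tau^2(s,t)\ge(1+\epsilon/2)/\log k\}$$

has measure at least $\epsilon/(2B^2\log k)$. It suffices to show that each pair in $G$ is flagged with probability tending to one uniformly. Markov's inequality then shows that at least half of $G$ is flagged with probability tending to one, which implies (2.7) for large $k$.

Fix $(s,t)\in G$ and rescale so that $\bar\gamma(s,s)=\bar\gamma(t,t)=1$. Let $V_i^\pm=\mathrm{Var}[v_{i1}(s)\pm v_{i1}(t)]$. Taking means and standard deviations over $i$, we have

$$\bar V^++\bar V^-=4,\qquad4\tau(s,t)\le\mathrm{sd}(V^+)+\mathrm{sd}(V^-),\qquad\mathrm{sd}(V^\pm)\le B\bar V^\pm.$$

For one of the two signs, which we now fix, it follows that

$$\bar V\ge1/k,\qquad\omega:=\mathrm{sd}(V)/\bar V\ge\tau(s,t)-B/k.$$

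Indeed, if both means are at least $1/k$, choose the sign with the larger ratio. Otherwise choose the sign with the larger mean. For large $k$ we obtain

$$\omega^2\ge(1+\epsilon/3)/\log k. \tag{A.7}$$

Put $\Lambda(u)=k^{-1}\sum_i\exp(-uV_i/\bar V)$. If $Y_{ij}$ were $(u/\bar V)^{1/2}[y_{ij}(s)\pm y_{ij}(t)]$, the three population values would be $\Lambda(u)$, $\Lambda(3u)$ and $\Lambda(4u)$, up to errors $O(1/k)$ from omitting the first group.

With probability tending to one, $|y_{11}-y_{12}|$ lies in $[1/k,k]$ at both $s$ and $t$. On this event, for every $u\le\log k$, some $w\in\Theta_k$ reproduces the two required coefficients to within $k^{-2}$. The within-group contrasts have bounded variances, so this rounding changes the expectations by $O(k^{-2})$.

Suppose also that the exceptional event in (A.6) does not occur and that $(s,t)$ is not flagged. Then $(\Lambda(u),\Lambda(3u),\Lambda(4u))$ is within $3\delta_k$ of $\mathcal S$ for all $0<u\le\log k$, once $k$ is large. Apply Lemma 2 with $\epsilon/4$ to the empirical law of $V_i/\bar V$. Since $2\log\{1/(3\delta_k)\}\sim\log k$, its conclusion contradicts (A.7). $\square$

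**Proof of Theorem 5.** For a fully symmetric tensor $K$ of order four, define quartics on $V$ by

$$F(a)=\frac18\mathrm E\Big(\sum_ja_j^T\mathbf Da_j\Big)^2,\qquad Q_K(a)=\frac18\sum_jK(a_j,a_j,a_j,a_j).$$

*Step 1: a projection.* Let $\mathbf D'$ be an independent copy of $\mathbf D$. The coefficient of $z^2$ in (A.3) gives

$$\|F\|^2=\frac{(m-1)^2}8\mathrm E(\operatorname{tr}\mathbf{DD}')^2+\frac{m-1}4\mathrm E\operatorname{tr}(\mathbf{DD}'\mathbf{DD}').$$

The first expectation is $\|\Omega\|^2=\|S\|^2+\|\Omega-S\|^2$. The second is $\sum\Omega_{abcd}\Omega_{adbc}=(3\|S\|^2-\|\Omega\|^2)/2$, since $\|S\|^2=\langle\Omega,S\rangle$. Thus $\|F\|^2=I_m^G$.

For $K=w^{\otimes4}$ we have $Q_K=\frac18\sum_j(b^j\cdot a)^4$, where $b^j\in V$ has components $b^j_l=(1_{\{j=l\}}-1/m)w$. Such tensors span the fully symmetric ones. Hence (A.2) gives, for all fully symmetric $K$ and $K'$,

$$\langle F,Q_K\rangle=\frac{3(m-1)^2}{8m}\langle S,K\rangle,\qquad\langle Q_{K'},Q_K\rangle=\frac{3(m-1)(m^2-3m+3)}{8m^2}\langle K',K\rangle.$$

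Put $c=m(m-1)/(m^2-3m+3)$ and $F^*=F-cQ_S$. Then $F^*$ is orthogonal to every $Q_K$, and

$$\|F^*\|^2=I_m^G-\frac{3(m-1)^3}{8(m^2-3m+3)}\|S\|^2=I_m.$$

The last equality uses $(m+1)(m^2-3m+3)-3(m-1)^2=m(m-2)(m-3)$.

*Step 2: the bound.* Consider the null model with the same remainder $u_{ij}$ and with

$$\mathbf x_{ij}\mid\mathbf D_{ij}\sim N_p(\mathbf 0,\mathbf I+\sqrt c\,\theta\mathbf D_{ij}),$$

where every curve has its own independent copy of $\mathbf D$. This is a regular null sequence. By (A.4) and $\mathrm E\mathbf D=\mathbf 0$, the one-group residual densities under this null and under (2.8) have the respective transforms

$$1+hk^{-1/2}cQ_S+O(\theta^3),\qquad1+hk^{-1/2}F+O(\theta^3),$$

with the remainders measured in norm.

Both sequences are therefore differentiable in quadratic mean at $\nu$. We apply local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Lemma 25.14 and Example 6.7). The log likelihood ratio of the alternative to the null converges to $N(-\sigma^2/2,\sigma^2)$ under the null and to $N(\sigma^2/2,\sigma^2)$ under the alternative, where $\sigma^2=h^2\|F^*\|^2=h^2I_m$. The Neyman–Pearson lemma and Lemma 1 give the bound.

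*Step 3: attainment.* If $I_m=0$, a test that ignores the data suffices. Otherwise let $\ell$ be the nonzero polynomial of degree four on $V$ whose transform is $F^*$. For a $p\times p$ matrix $\mathbf M$, put

$$\ell_i(\mathbf M)=\ell(\mathbf M\hat{\mathbf x}_{i1},\dots,\mathbf M\hat{\mathbf x}_{im}).$$

Let $\hat{\boldsymbol\Sigma}$ be the pooled sample covariance matrix of the scores. We reject when $\hat{\boldsymbol\Sigma}$ is nonsingular and

$$\sum_i\ell_i(\hat{\boldsymbol\Sigma}^{-1/2})>z_\alpha\Big\{\sum_i\ell_i^2(\hat{\boldsymbol\Sigma}^{-1/2})\Big\}^{1/2}.$$

Consider a regular null sequence with score covariance matrix $\boldsymbol\Sigma$. The expectation $\mathrm E\ell_1(\mathbf M)$ is the inner product of $F^*$ with the quartic term in the formal moment expansion of

$$e^{-|a|^2/2}\prod_j\mathrm E\exp(a_j^T\mathbf M\mathbf x_{1j}),\qquad a\in V.$$

That term is $\frac18(\sum_ja_j^T\mathbf Aa_j)^2+\frac13Q_K$, where $\mathbf A=\mathbf M\boldsymbol\Sigma\mathbf M^T-\mathbf I$ and $K$ is the fourth cumulant tensor of $\mathbf M\mathbf x_{11}$. By Step 1, the second summand contributes nothing. Therefore

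$$\mathrm E\ell_1(\mathbf M)=O(\|\mathbf M\boldsymbol\Sigma\mathbf M^T-\mathbf I\|^2). \tag{A.8}$$

The process $k^{-1/2}\sum_i[\ell_i(\mathbf M)-\mathrm E\ell_i(\mathbf M)]$ is a polynomial in $\mathbf M$ with coefficients of order $O_p(1)$. Also $\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma=O_p(k^{-1/2})$. Together with (A.8), these facts give

$$k^{-1/2}\sum_i\ell_i(\hat{\boldsymbol\Sigma}^{-1/2})=k^{-1/2}\sum_i\ell_i(\boldsymbol\Sigma^{-1/2})+o_p(1).$$

The summands on the right are i.i.d., with mean zero and bounded moments of order $5/2$. Their variance has a positive limit, because the limiting score law has a density. The average of $\ell_i^2(\hat{\boldsymbol\Sigma}^{-1/2})$ converges in probability to the same limit. Lyapunov's theorem now gives asymptotic level $\alpha$.

Under (2.8), Le Cam's third lemma shifts the limiting standard normal law by $h\langle F^*,F\rangle/\|F^*\|=h\sqrt{I_m}$. The bound is thus attained.

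For the Gaussian version, use the null $\mathbf x_{ij}\sim N_p(\mathbf 0,\mathbf I)$ in Step 2, and use $F$ in place of $F^*$ in Step 3. Equation (A.8) still holds because Gaussian fourth cumulants vanish. $\square$
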